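# Branch, Don't Unroll: The Cost of Globally Optimal Data Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Data mixing asks for the weighting of training domains whose trained model has the smallest validation loss. Known guarantees for gradient-based methods either stop at a stationary point or assume that this loss is convex in the weights. We drop that assumption and determine what global optimality costs. Let $\kappa$ and $\kappa_{\rm V}$ be the condition numbers of the training and validation losses, and let $\Gamma=\kappa_{\rm V}(\kappa-1)^2/\kappa$. We give an algorithm with a *branching* horizon $T$ whose excess validation loss is within a factor $1+\Gamma/T$ of the best mixture's, in polynomial time for each fixed $T$. It handles least squares and other explicit piecewise-quadratic losses, and extends to non-convex Polyak–Łojasiewicz losses. For models of unlimited capacity trained with cross-entropy, it comes within $\Gamma/T$ nats of the optimum, where $\Gamma$ now measures covariate shift. Under the Gap Exponential Time Hypothesis, the trade-off is optimal for both least squares and cross-entropy: accuracy $\varepsilon$ on inputs of length $I$ takes time $I^{\Theta(\Gamma/\varepsilon)}$.

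## 1 Introduction

A model trained on several sources of data depends strongly on how much weight each source receives. Choosing these weights is a bilevel problem. The inner problem fits the model to the weighted training loss, and the outer problem selects the weights by the validation loss $F(w)$ of the fitted model.

Online methods approximate $\nabla F$ by differentiating through $T$ training steps. Das, Patel, Razaviyayn and Mirrokni [1] asked whether a short horizon $T$ finds the optimal mixture. They showed that $T=1$ can fail. With a budget of $N$ steps, their bounds are best at $T=\Theta(\log N)$ for exact gradients and $T=\Theta(\sqrt{N\log N})$ for stochastic ones.

Those bounds assume that $F$ is convex, which can fail even for least squares in two dimensions. Without convexity, an exact hypergradient may lead to a poor mixture. The underlying question therefore remains: *how close to the best mixture can we get with a given amount of computation?*

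We answer it with matching upper and lower bounds. The horizon still governs the error, but it must branch over the domains instead of following one training trajectory.

Our **contributions** are as follows.

<u>Unrolling Fails at Every Horizon</u>: On a quadratic instance with optimal loss $0$, the unrolled method of [1] stays above $0.9$ for every $T$ (Section 5).

<u>A Global Approximation Scheme</u>: A convex program of depth $T$, followed by ordinary training, achieves the ratio $1+\Gamma/T$ (Section 6.2). The same algorithm covers non-convex Polyak–Łojasiewicz losses, and unlimited-capacity models under covariate shift (Section 6.3).

<u>A Matching Lower Bound</u>: Under Gap-ETH, no algorithm improves the exponent $\Gamma/\varepsilon$ by more than a universal constant (Section 6.4).

## 2 Related Work

**Proxy-Based and Online Mixing.** DoReMi [2] and RegMix [3] select weights from proxy runs. DoGE [4] and TANDEM [5] use approximate hypergradients, and [1] analyzes the horizon of such methods. None of these guarantees a global optimum of a non-convex $F$.

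**Stationary Points.** The oracle complexity of finding stationary points of bilevel problems has been studied intensively; see [6, 7] for recent lower bounds. Roy, So and Ma [8] treat our formulation as optimization over a Pareto set, and also prove convergence to stationarity. Section 5 shows that stationarity does not control the approximation ratio.

**Global Results.** Streeter [9] proved that a related loss-weighting problem is NP-hard, and Faw et al. [10] search the simplex by recursive partitioning. The closest positive result is MixMin [11]. It shows that $F$ is convex for Bayes-optimal models *when the domains have no covariate shift*. With shift, the Bayes-optimal model is the distribution-weighted combination of Mansour, Mohri and Rostamizadeh [12]. We determine the complexity in that case.

**Convex Hierarchies.** Our program is a lifting in the style of Sherali and Adams [13]. Related liftings approximate fixed-degree polynomials over the simplex [14]. Rounding by conditioning, with a bounded potential identifying a good level, is due to Barak, Raghavendra and Steurer [15] and Raghavendra and Tan [16]. We use the validation loss itself as the potential, which yields a relative error of order $1/T$.

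An alternative is to enumerate sparse mixtures by Maurey's argument [17]. Its error is additive and grows with the size of the domain gradients, and under cross-entropy all sparse mixtures may have infinite loss. Our lower bound starts from the standard device of grouping clauses, as in [18].

## 3 Notation and Preliminaries

We write $[m]=\{1,\dots,m\}$, $\Delta^m$ for the probability simplex, $\|\cdot\|$ for the Euclidean norm, and $e_j$ for the standard basis vectors. For $S\subseteq[m]$, let $w(S)=\sum_{j\in S}w_j$. Logarithms are natural, and $I$ is the bit length of a rational input.

A function $h$ is $L$-smooth if $\nabla h$ is $L$-Lipschitz. It is $\mu$-Polyak–Łojasiewicz ($\mu$-PL) if $\|\nabla h\|^2\ge2\mu(h-\inf h)$ everywhere.

**Gap-ETH** [19, 20]. There are constants $\delta,\varepsilon_0>0$ for which no $O(2^{\delta M})$-time algorithm distinguishes the following two kinds of 3-CNF formulas with $M$ clauses:

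- YES: the formula is satisfiable.
- NO: every assignment violates at least $\varepsilon_0M$ clauses.

By the PCP theorem [21], this distinguishing problem is NP-hard for some $\varepsilon_0>0$.

## 4 Problem Formulation

Given domain losses $\ell_1,\dots,\ell_m$ and a validation loss $\mathcal L_{\rm V}$ on $\mathbb R^d$, the problem is

$$
F^*=\min_{w\in\Delta^m,\ \theta}\ \mathcal L_{\rm V}(\theta)\quad\text{s.t.}\quad\theta\ \text{minimizes}\ \mathcal L_{\rm T}(\cdot,w):=\sum_{j=1}^mw_j\ell_j. \tag{1}
$$

When the inner minimizer is unique, we call it $\theta^*(w)$ and set $F(w)=\mathcal L_{\rm V}(\theta^*(w))$. Otherwise, (1) is a benchmark at least as demanding as any rule for choosing among minimizers.

**The obstacle.** The constraint $\sum_jw_j\nabla\ell_j(\theta)=0$ couples the weights to the model. It is non-convex even when every gradient is affine.

**The idea.** The constraint becomes convex if the model may depend on which training example is drawn. This lets the model cheat. However, a convex validation loss charges for each such dependence. Over $T$ successive draws, there must be a draw at which the model barely cheats, and the mixture used there is nearly optimal.

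**Table 1.** Error at horizon $T$, and time to reach a small error $\varepsilon$. Lower bounds assume Gap-ETH.

| Setting | $\Gamma$ | Error | Time |
|---|---|---|---|
| Least squares | $\kappa_{\rm V}(\kappa-1)^2/\kappa$ | $\Gamma/T$, relative | $I^{\Theta(\Gamma/\varepsilon)}$ |
| Unlimited capacity, input density ratio $\kappa$ | $(\kappa-1)^2/\kappa$ | $\Gamma/T$ nats | $I^{\Theta(\Gamma/\varepsilon)}$ |

## 5 Motivating Example and Initial Insights

Each round of Algorithm 1 of [1] takes $T$ gradient steps of size $\eta$ on $\mathcal L_{\rm T}(\cdot,w)$. It then differentiates the resulting validation loss in $w$ to get $g$, and sets $w_j\propto w_je^{-\alpha g_j}$.

**Quadratic example.** Let $m=200$, $v=(1,3)$, $v'=(1,-3)$, and

$$
\ell_1=\tfrac12\|\theta\|^2+\tfrac12\langle v,\theta\rangle^2,\qquad
\ell_2=\dots=\ell_m=\tfrac12\|\theta-e_1\|^2,\qquad
\mathcal L_{\rm V}=\tfrac12\|\theta\|^2+\tfrac12\langle v',\theta\rangle^2 .
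$$

Training on the first domain alone gives $F^*=0$.

**Proposition 5.1 (Failure of unrolling).** *Start from uniform weights and $\theta=e_1$. For all $T\ge1$, $\alpha>0$ and $0<\eta\le1/11$, every weight iterate, and every average of iterates, has $F(w)>0.9$.*

The proof is in Appendix A. A small dose of the first domain moves the model in a harmful direction, although a full dose is optimal. A longer horizon only measures this misleading local effect more accurately.

## 6 Main Results: Branch, Don't Unroll

### 6.1 Data Mixing with a Branching Horizon

**Assumption 6.1 (Explicit losses).** Each $\ell_j=\frac1s\sum_{i=1}^sf_{ji}$ is an average of differentiable example losses. We are given a box containing the model of an optimal pair in (1). For each $(j,i)$, we are given polytopes $C_a$, indexed by *pieces* $a=(j,i,k)$, which cover the box and satisfy $\nabla f_{ji}(\theta)=A_a\theta-b_a$ on $C_a$. The total number of pieces is $n$.

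For least squares, take $s=1$ and one piece per domain, so that $n=m$. Regularized linear models need two pieces per example for the squared hinge loss and three for the Huber loss.

For each word $\sigma$ of at most $T$ pieces, introduce variables $\pi_\sigma\ge0$ and $u_\sigma\in\mathbb R^d$. Words that are permutations of each other share their variables. One should read $\pi_\sigma$ as the probability of drawing $\sigma$, and $u_\sigma/\pi_\sigma$ as the model after those draws. We solve

$$
\text{minimize}\quad\sum_{|\sigma|=T}\pi_\sigma\,\mathcal L_{\rm V}(u_\sigma/\pi_\sigma) \tag{2}
$$

subject to $\pi_\emptyset=1$ and, for every $|\sigma|<T$:

- **(C1)** $\pi_\sigma=\sum_a\pi_{\sigma a}$ and $u_\sigma=\sum_au_{\sigma a}$.
- **(C2)** For each $j$, the sum $\sum_k\pi_{\sigma(j,i,k)}$ is the same for all $i$.
- **(C3)** $u_{\sigma a}\in\pi_{\sigma a}C_a$ for every $a$.
- **(C4)** $\sum_a(A_au_{\sigma a}-\pi_{\sigma a}b_a)=0$.

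Terms of (2) with $\pi_\sigma=0$ are zero. All constraints are linear, and the objective is convex whenever $\mathcal L_{\rm V}$ is.

> **Algorithm 1: Data Mixing with a Branching Horizon**
>
> **Input:** horizon $T\ge1$, solver accuracy $\xi>0$, smoothness constant $L$.
>
> 1. Find a feasible point of (2) whose value is within $\xi$ of the minimum.
> 2. For each $|\sigma|<T$ with $\pi_\sigma>0$, set $(w_\sigma)_j=\sum_{i,k}\pi_{\sigma(j,i,k)}/\pi_\sigma$. Run gradient descent on $\mathcal L_{\rm T}(\cdot,w_\sigma)$ from $u_\sigma/\pi_\sigma$ with step $1/L$, and call the limit $\hat\theta_\sigma$.
> 3. **Return** the pair $(\hat w,\hat\theta)=(w_\sigma,\hat\theta_\sigma)$ with the smallest validation loss.

Up to permutation there are $\binom{n+T}{T}$ words. For quadratic or cross-entropy validation losses, Step 1 takes time polynomial in this number, $I$ and $\log(1/\xi)$ (Appendix E). For least squares, each training run in Step 2 is a linear solve.

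### 6.2 Global Guarantee for Algorithm 1

**Assumption 6.2 (Training losses).** Each $f_{ji}$ is $\mu$-strongly convex and $L$-smooth. Let $\kappa=L/\mu$.

**Assumption 6.3 (Validation loss).** $\mathcal L_{\rm V}$ is $\mu_{\rm V}$-strongly convex and $L_{\rm V}$-smooth. Let $\kappa_{\rm V}=L_{\rm V}/\mu_{\rm V}$. We normalize $\min\mathcal L_{\rm V}=0$.

The normalization does not affect the algorithm. It means that our ratios refer to the *excess* validation loss.

**Theorem 6.4.** *Under Assumptions 6.1–6.3, Algorithm 1 satisfies*

$$
F(\hat w)\le\Big(1+\frac\Gamma T\Big)(F^*+\xi),\qquad\Gamma=\kappa_{\rm V}\frac{(\kappa-1)^2}{\kappa}.
$$

The proof is in Appendix B. The ratio does not depend on the number of domains, the dimension, or the distances between the domains' minimizers.

**Remark 6.5.** The condition numbers may be measured in any common inner-product norm, since neither (2) nor $\theta^*(w)$ depends on that choice. Thus $\Gamma=0$ for least-squares domains sharing one Hessian, however ill-conditioned.

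**Remark 6.6.** For ridge-regularized logistic regression with features of norm at most one, interpolate the sigmoid linearly to accuracy $\xi'$ using $O(1/\xi')$ pieces. This preserves $\mu$ and $L$ and moves every $\theta^*(w)$ by at most $\xi'/\mu$. Theorem 6.4 then applies to the interpolated problem.

### 6.3 Extension to Non-Convex Losses and Large Models

Non-convex domain losses were left open in [1], where the stated difficulty is to select an inner minimizer and control the distance to it. Algorithm 1 does both, because the program supplies an initialization along with the weights.

**Theorem 6.7 (Non-convex case).** *Suppose Assumptions 6.1 and 6.3 hold, each $f_{ji}$ is $L$-smooth, and each $\mathcal L_{\rm T}(\cdot,w)$ is $\mu$-PL. Then $(\hat w,\hat\theta)$ is feasible for (1), and*

$$
\mathcal L_{\rm V}(\hat\theta)\le\Big(1+\frac{16\kappa_{\rm V}(L/\mu)^2}{T}\Big)(F^*+\xi).
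$$

Next we take the large-model limit of [11], in which training with cross-entropy returns the Bayes-optimal predictor of the mixture. The architecture and its parameter landscape then play no role.

Let the validation set consist of examples $z=(x,y)$ with positive weights $\nu_z$ summing to one. Let $p_j(z)>0$ be the density of the input $x$ in domain $j$, and let $q_j(z)$ be the probability that domain $j$ labels $x$ by $y$. These numbers form the input, and we assume $\max_jq_j(z)>0$ for each $z$. By Bayes' rule, the trained model's probability of the correct label and its loss are

$$
\theta^*_z(w)=\frac{\sum_jw_jp_j(z)q_j(z)}{\sum_jw_jp_j(z)},\qquad F(w)=-\sum_z\nu_z\log\theta^*_z(w). \tag{3}
$$

This is (1) with $\ell_j(\theta)=\frac12\sum_zp_j(z)(\theta_z-q_j(z))^2$ and $\mathcal L_{\rm V}(\theta)=-\sum_z\nu_z\log\theta_z$. We run Algorithm 1 with one piece $C_j=[0,1]^d$ per domain.

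**Theorem 6.8 (Unlimited capacity).** *Let $\kappa_z=\max_jp_j(z)/\min_jp_j(z)$. On problem (3), Algorithm 1 satisfies*

$$
F(\hat w)\le F^*+\frac\Gamma T+\xi,\qquad\Gamma=\sum_z\nu_z\frac{(\kappa_z-1)^2}{\kappa_z}.
$$

The proof is in Appendix C. The label distributions may differ arbitrarily across domains. The case $\Gamma=0$ is the convex setting of [11].

### 6.4 Tightness

Taking $T=\lceil\Gamma/\varepsilon\rceil$ gives error $\varepsilon$, up to an exponentially small solver term, in time $I^{O(1+\Gamma/\varepsilon)}$. This exponent is optimal.

**Theorem 6.9 (Lower bound).** *Assume Gap-ETH. There is a constant $c_0>0$ such that the following hold for all fixed rationals $\kappa>1$, $\kappa_{\rm V}\ge1$ and $\varepsilon>0$.*

*(a) Let $\Gamma=\kappa_{\rm V}(\kappa-1)^2/\kappa$ and $\varepsilon\le c_0\Gamma$. No algorithm running in time $O(I^{c_0\Gamma/\varepsilon})$ achieves $F(\hat w)\le(1+\varepsilon)F^*+2^{-I}$ on all quadratic instances with these condition numbers.*

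*(b) Let $\Gamma=(\kappa-1)^2/\kappa$ and $\varepsilon\le c_0\min(1,\Gamma)$. No algorithm running in time $O(I^{c_0\Gamma/\varepsilon})$ achieves $F(\hat w)\le F^*+\varepsilon$ on all instances of (3) with $\max_z\kappa_z\le\kappa$.*

The proof is in Appendix D. It also gives two results that need no hypothesis. For least squares with any fixed $\kappa>1$, some ratio $1+\Omega(\Gamma/m)$ is NP-hard to achieve. For (3) with unrestricted shift, some constant additive error is NP-hard to achieve.

### 6.5 Proof Sketch: Charging the Rounding Error to the Validation Loss

**Upper bound.** A feasible point of (2) describes a martingale of models $\theta_0,\dots,\theta_T$. Its expected validation loss increases with $t$ and ends at most at $F^*+\xi$. The distance from $\theta_t$ to the model trained on the step-$t$ mixture is controlled by the variance of the next increment. That same variance forces the validation loss to increase. Consequently, the gap $x_t$ between the algorithm's loss and the martingale's expected loss satisfies $x_t^2\lesssim x_t-x_{t+1}$, which gives $x_T=O(1/T)$.

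**Lower bound.** We split a formula into $K$ groups of clauses and create a domain for each satisfying assignment of each group. One part of the validation loss enforces consistency between groups. Differences in curvature create a second part that rewards large $\|w\|^2$, and hence commitment to one assignment per group. The reward has order $\Gamma/K$, while the instance has size $2^{O(M/K)}$. We take $K$ of order $\Gamma/\varepsilon$.

## 7 Conclusion

Global optimality in data mixing does not require a convex outer objective. A branching horizon $T$ gives error $\Gamma/T$, and its exponential cost is necessary under Gap-ETH.

These results classify complexity. Algorithm 1 is impractical for large $\Gamma/\varepsilon$, and we report no experiments. Unlike [1], we need a convex validation loss and explicit access to the training losses. In Theorem 6.7, the guarantee concerns the weights together with the chosen initialization, and we do not show that its dependence on $L/\mu$ is optimal. Finite deep networks remain open.

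## References

[1] R. Das, N. Patel, M. Razaviyayn, V. Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.

[2] S. M. Xie et al. DoReMi: Optimizing data mixtures speeds up language model pretraining. NeurIPS, 2023.

[3] Q. Liu et al. RegMix: Data mixture as regression for language model pre-training. ICLR, 2025.

[4] S. Fan, M. Pagliardini, M. Jaggi. DoGE: Domain reweighting with generalization estimation. ICML, 2024.

[5] J. Wang et al. TANDEM: Bi-level data mixture optimization with twin networks. NeurIPS, 2025; arXiv:2606.04401.

[6] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[7] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

[8] A. Roy, G. So, Y.-A. Ma. Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145, 2023.

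[9] M. Streeter. Learning effective loss functions efficiently. arXiv:1907.00103, 2019.

[10] M. Faw, R. Sen, K. Shanmugam, C. Caramanis, S. Shakkottai. Mix and match: An optimistic tree-search approach for learning models from mixture distributions. arXiv:1907.10154.

[11] A. Thudi, E. Rovers, Y. Ruan, T. Thrush, C. J. Maddison. MixMin: Finding data mixtures via convex minimization. arXiv:2502.10510, 2025.

[12] Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation with multiple sources. NeurIPS, 2008.

[13] H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math., 1990.

[14] E. de Klerk, M. Laurent, P. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. Theoret. Comput. Sci., 2006.

[15] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.

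[16] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[17] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC, 2015.

[18] P. Chalermsook et al. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. FOCS, 2017.

[19] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.

[20] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

[21] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

[22] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[23] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

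# Appendix

## A Quadratic Example in Section 5

Write $\omega=w_1$. We show by induction that $\omega\le1/200$ and $\|\theta-e_1\|\le1/50$ throughout the run.

The training Hessian is $H=\mathrm{Id}+\omega vv^\top$, and the training gradient at $e_1$ is $\omega(2,3)$. A gradient step therefore gives
$$\|\theta^+-e_1\|\le(1-\eta)\|\theta-e_1\|+4\eta\omega\le1/50.$$

Let $\theta_0,\dots,\theta_T$ be the iterates of one round. Differentiating the updates gives, for $j\ge2$,

$$
g_1-g_j=-\eta\sum_{i=0}^{T-1}\big\langle x,(\mathrm{Id}-\eta H)^iy_i\big\rangle,\qquad x=\nabla\mathcal L_{\rm V}(\theta_T),\quad y_i=e_1+vv^\top\theta_{T-1-i}.
$$

Here $\|x-(2,-3)\|\le0.22$ and $\|y_i-(2,3)\|\le0.2$. Both vectors have norm below $4$, and $\langle x,y_i\rangle\le-5+4(0.42)<-3$.

Let $P$ be the orthogonal projection onto $v$. Then $(\mathrm{Id}-\eta H)^i=(1-\eta)^i(\mathrm{Id}-c_iP)$, where $c_i=1-\big(1-\frac{10\eta\omega}{1-\eta}\big)^i$ is nonnegative and increasing in $i$. With weights proportional to $(1-\eta)^i$, its average over $i<T$ is at most its average over all $i\ge0$. The latter equals $10\omega/(1+10\omega)\le0.05$.

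The weighted average of $\langle x,(\mathrm{Id}-c_iP)y_i\rangle$ is thus below $-3+16(0.05)<0$. Hence $g_1>g_j$ and $\omega$ decreases, which completes the induction.

Finally, $\omega\le1/200$ implies $\|\theta^*(w)-e_1\|\le4\omega\le1/50$. Convexity of $\mathcal L_{\rm V}$ gives $F(w)\ge1-4/50>0.9$. ∎

## B Proof of Theorems 6.4 and 6.7

We use the random process of Lemma B.1 below. Let $\hat\theta_t$ be the model trained in Step 2 at the word reached after $t$ draws, and let $\mathsf v_t=\mathbb E_t\|\theta_{t+1}-\theta_t\|^2$.

**Step 1: the rounding error.** We show that

$$
\|\hat\theta_t-\theta_t\|^2\le\chi\,\mathsf v_t, \tag{4}
$$

with $\chi=(\kappa-1)^2/(4\kappa)$ for Theorem 6.4 and $\chi=4(L/\mu)^2$ for Theorem 6.7.

In the strongly convex case, put $X=\theta_{t+1}-\hat\theta_t$ and $Y=\nabla f_{t+1}(\theta_{t+1})-\nabla f_{t+1}(\hat\theta_t)$. Properties (P2) and (P3) and the optimality of $\hat\theta_t$ give $\mathbb E_tY=0$. By [22, Theorem 2.1.12],
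$$(\mu+L)\langle X,Y\rangle\ge\mu L\|X\|^2+\|Y\|^2.$$
Equivalently, $\|X-\frac2{\mu+L}Y\|\le r\|X\|$ with $r=\frac{\kappa-1}{\kappa+1}$. Therefore

$$
\|\mathbb E_tX\|^2=\Big\|\mathbb E_t\Big[X-\tfrac2{\mu+L}Y\Big]\Big\|^2\le r^2\,\mathbb E_t\|X\|^2=r^2\big(\|\mathbb E_tX\|^2+\mathsf v_t\big).
$$

Since $\mathbb E_tX=\theta_t-\hat\theta_t$ and $r^2/(1-r^2)=\chi$, this proves (4).

In the PL case, (P2) and (P3) give

$$
\|\nabla_\theta\mathcal L_{\rm T}(\theta_t,w_t)\|=\big\|\mathbb E_t[\nabla f_{t+1}(\theta_t)-\nabla f_{t+1}(\theta_{t+1})]\big\|\le L\sqrt{\mathsf v_t}.
$$

Lemma B.3 then gives (4), and shows that $\hat\theta_t$ is a global training minimizer.

**Step 2: the potential.** Let $E_t=\mathbb E\,\mathcal L_{\rm V}(\theta_t)$, $A=\mathcal L_{\rm V}(\hat\theta)$ and $\Gamma=4\kappa_{\rm V}\chi$. Strong convexity and (P1) give

$$
E_{t+1}-E_t\ge\tfrac{\mu_{\rm V}}2\,\mathbb E\,\mathsf v_t. \tag{5}
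$$

Smoothness and nonnegativity imply $\|\nabla\mathcal L_{\rm V}\|^2\le2L_{\rm V}\mathcal L_{\rm V}$, so $\sqrt{\mathcal L_{\rm V}}$ is $\sqrt{L_{\rm V}/2}$-Lipschitz. The algorithm returns the best candidate. Hence Minkowski's inequality, (4) and (5) give, for every $t<T$,

$$
\sqrt A\le\sqrt{\mathbb E\,\mathcal L_{\rm V}(\hat\theta_t)}\le\sqrt{E_t}+\sqrt{\tfrac{L_{\rm V}}2\chi\,\mathbb E\,\mathsf v_t}\le\sqrt{E_t}+\tfrac12\sqrt{\Gamma(E_{t+1}-E_t)}. \tag{6}
$$

If $A\le E_T$, the result follows from (P4). Otherwise, the numbers $x_t=A-E_t$ are positive and nonincreasing, with $x_0\le A$. Since $x_t\le2\sqrt A(\sqrt A-\sqrt{E_t})$, inequality (6) gives $x_t^2\le A\Gamma(x_t-x_{t+1})$.

Lemma B.2 now yields $x_T\le A\Gamma/(\Gamma+T)$, that is, $A\le(1+\Gamma/T)E_T$. Property (P4) finishes the proof. ∎

**Lemma B.1.** *Let $(\pi,u)$ be the point found in Step 1, and draw a word $a_1\cdots a_T$ with probability $\pi_{a_1\cdots a_T}$. For its prefix $\sigma$ of length $t$, put $\theta_t=u_\sigma/\pi_\sigma$ and, if $t<T$, $w_t=w_\sigma$. Let $f_t$ be the example loss to which $a_t$ belongs, and let $\mathbb E_t$ denote expectation given the prefix. Then, for $t<T$:*

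- **(P1)** $\mathbb E_t\theta_{t+1}=\theta_t$.
- **(P2)** $\mathbb E_t\nabla f_{t+1}(\theta)=\nabla_\theta\mathcal L_{\rm T}(\theta,w_t)$ *for any $\theta$ determined by the prefix.*
- **(P3)** $\mathbb E_t\nabla f_{t+1}(\theta_{t+1})=0$.
- **(P4)** $\mathbb E\,\mathcal L_{\rm V}(\theta_T)\le F^*+\xi$.

*Proof.* By (C1), the prefix $\sigma$ has probability $\pi_\sigma$, and the next piece is $a$ with probability $\pi_{\sigma a}/\pi_\sigma$. By (C3), $u_{\sigma a}=0$ whenever $\pi_{\sigma a}=0$. Thus (C1) gives (P1).

By (C2), the next example is $(j,i)$ with probability $(w_t)_j/s$, which gives (P2).

By (C3), $\theta_{t+1}\in C_a$ for $a=a_{t+1}$, so $\nabla f_{t+1}(\theta_{t+1})=A_a\theta_{t+1}-b_a$. Thus (C4) gives (P3).

For (P4), take an optimal pair $(w^*,\theta^*)$ with $\theta^*$ in the box. For each $(j,i)$, choose one piece containing $\theta^*$ and give it probability $w^*_j/s$. Let $\pi$ be the corresponding product distribution, and let $u_\sigma=\pi_\sigma\theta^*$. Constraints (C1)–(C3) hold by construction, and (C4) is the stationarity of $\theta^*$. This point has value $F^*$, while $\mathbb E\,\mathcal L_{\rm V}(\theta_T)$ is the value of the point found in Step 1. ∎

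**Lemma B.2.** *If $x_0\ge\dots\ge x_T>0$ and $x_t^2\le C(x_t-x_{t+1})$ for all $t<T$, then $1/x_T\ge1/x_0+T/C$.*

*Proof.* The hypotheses force $C>0$. Sum the inequalities $\frac1{x_{t+1}}-\frac1{x_t}\ge\frac{x_t-x_{t+1}}{x_t^2}\ge\frac1C$. ∎

**Lemma B.3 (standard).** *If $h$ is $L$-smooth and $\mu$-PL, gradient descent from $\theta$ with step $1/L$ converges to a global minimizer within distance $2\|\nabla h(\theta)\|/\mu$ of $\theta$.*

*Proof.* Let $D_k$ and $g_k$ be the suboptimality and the gradient at iterate $k$. Smoothness gives $D_k-D_{k+1}\ge\|g_k\|^2/(2L)$. While $D_k>0$, the PL inequality gives

$$
\sqrt{D_k}-\sqrt{D_{k+1}}\ge\frac{\|g_k\|^2}{4L\sqrt{D_k}}\ge\frac{\sqrt{2\mu}}4\cdot\frac{\|g_k\|}L .
$$

The path length is therefore at most $4\sqrt{D_0/(2\mu)}\le2\|g_0\|/\mu$. The iterates converge to a stationary point, which is a global minimizer by the PL inequality. ∎

## C Proof of Theorem 6.8

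Use the process of Lemma B.1, and again write $E_t=\mathbb E\,\mathcal L_{\rm V}(\theta_t)$. By Jensen's inequality and (P4),
$$E_0\le\dots\le E_T\le F^*+\xi<\infty.$$
In particular, all coordinates of all $\theta_t$ are positive almost surely.

Fix a prefix $\sigma$ of length $t<T$ with $\pi_\sigma>0$, and write $\theta_\sigma=u_\sigma/\pi_\sigma$. For each validation example $z$, define two distributions on the support of $w_\sigma$:

$$
P(j)=(w_\sigma)_j,\qquad Q_z(j)=P(j)\,\frac{(\theta_{\sigma j})_z}{(\theta_\sigma)_z}.
$$

The second sums to one by (P1). From the definitions,

$$
\sum_z\nu_z\,\mathrm{KL}(P\|Q_z)=\mathbb E_t\mathcal L_{\rm V}(\theta_{t+1})-\mathcal L_{\rm V}(\theta_t). \tag{7}
$$

Property (P3) reads $\sum_jP(j)p_j(z)q_j(z)=\sum_jP(j)p_j(z)(\theta_{\sigma j})_z$. Substituting into (3) gives

$$
\theta^*_z(w_\sigma)=(\theta_\sigma)_z\cdot\frac{\mathbb E_{j\sim Q_z}\,p_j(z)}{\mathbb E_{j\sim P}\,p_j(z)} .
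$$

By Lemma C.1, the Cauchy–Schwarz inequality and (7),

$$
F(w_t)-\mathcal L_{\rm V}(\theta_t)\le\sum_z\nu_z\sqrt{\frac{(\kappa_z-1)^2}{\kappa_z}\mathrm{KL}(P\|Q_z)}\le\sqrt{\Gamma\big(\mathbb E_t\mathcal L_{\rm V}(\theta_{t+1})-\mathcal L_{\rm V}(\theta_t)\big)} .
$$

Put $x_t=F(\hat w)-E_t$. Taking expectations gives $x_t\le\sqrt{\Gamma(x_t-x_{t+1})}$. Either $x_T\le0$, or Lemma B.2 gives $x_T\le\Gamma/T$. In both cases $F(\hat w)\le F^*+\xi+\Gamma/T$. ∎

**Lemma C.1.** *Let $P,Q$ be distributions with the same finite support, and let $p$ take values in $[a,\kappa a]$ with $a>0$. Then*

$$
\Big(\log\frac{\mathbb E_Pp}{\mathbb E_Qp}\Big)^2\le\frac{(\kappa-1)^2}\kappa\,\mathrm{KL}(P\|Q).
$$

*Proof.* If $p$ has mean $\phi$ under some distribution, then $\mathbb E[(\kappa a-p)(p-a)]\ge0$ gives the Kantorovich-type bound

$$
\operatorname{Var}p\le(\kappa a-\phi)(\phi-a)\le\frac{(\kappa-1)^2}{4\kappa}\,\phi^2 .
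$$

Let $\vartheta<\pi/2$ be the angle between the unit vectors $\sqrt P$ and $\sqrt Q$. Join them by a unit-speed great-circle arc $y(\tau)$, $0\le\tau\le\vartheta$, and set $\phi(\tau)=\sum_jp_jy_j(\tau)^2$. Since $\langle y,\dot y\rangle=0$,

$$
|\dot\phi|=2\Big|\sum_j(p_j-\phi)y_j\dot y_j\Big|\le2\Big(\sum_j(p_j-\phi)^2y_j^2\Big)^{1/2}\le\frac{\kappa-1}{\sqrt\kappa}\,\phi .
$$

Integrating gives $|\log\mathbb E_Pp-\log\mathbb E_Qp|\le\vartheta(\kappa-1)/\sqrt\kappa$. Finally, Jensen's inequality gives
$$\mathrm{KL}(P\|Q)=-2\,\mathbb E_P\log\sqrt{Q/P}\ge-2\log\cos\vartheta\ge\vartheta^2.\qquad∎$$

## D Proof of Theorem 6.9

Let $2\le K\le M$. By repeating literals and duplicating fewer than $K$ clauses, we may assume that each clause has three literal occurrences and that $K$ divides $M$. This at most doubles $M$ and at most halves $\varepsilon_0$. Let $\varepsilon_0\le1$ now denote a rational gap valid after this change, and put $c=\varepsilon_0/63$.

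Set $c_1=c^3/1152$ and $K=\lfloor c_1\Gamma/\varepsilon\rfloor$. For small $c_0$, the integer $K$ is as large as we wish and $\Gamma/\varepsilon\le2K/c_1$. In part (b), we also have
$$\kappa/K\le(\Gamma+2)/K\le2\varepsilon/c_1+2/K\le c^2/500.$$

Lemmas D.2 and D.3 then produce instances with $F^*\le F_0$ in the YES case. In the NO case, $F^*\ge(1+2\varepsilon)F_0$ for part (a) and $F^*\ge F_0+2\varepsilon$ for part (b). In part (a), $F_0\ge1/(2K)$ and $I\ge M$, so the term $2^{-I}$ is negligible for large $M$. Evaluating $F$ at the output of the hypothetical algorithm therefore distinguishes the two cases.

Each instance has size and construction time at most $2^{CM/K}\mathrm{poly}(M)$, for an absolute constant $C$. The algorithm then runs in time $2^{2Cc_0M/c_1}\mathrm{poly}(M)$, where the polynomial may depend on the fixed parameters. For small enough $c_0$, construction, solution and evaluation together take time $O(2^{\delta M})$. This contradicts Gap-ETH. ∎

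For the NP-hardness claims in Section 6.4, use the PCP theorem and take $K=M$, so that $M\le m\le8M$. Apply Lemma D.2 with fixed $\kappa$, and Lemma D.3 with $\kappa=\lfloor c^2M/500\rfloor$.

**Lemma D.1 (Tests).** *In time $\mathrm{poly}(M,8^{M/K})$, one can either certify that the formula is unsatisfiable, or construct $m\le K8^{M/K}$ and a distribution on $O(M^2)$ nonempty sets $S\subseteq[m]$, called tests, with these properties.*

1. *With probability $1/2$, $S$ is a uniformly random block of a partition $G_1,\dots,G_K$ of $[m]$.*
2. *$\mathbb E[Kw(S)]=1$ for every $w\in\Delta^m$.*
3. *In the YES case, some $w^\circ$ that is uniform on $K$ elements has $Kw^\circ(S)=1$ for every test.*
4. *In the NO case, $\mathbb E|Kw(S)-1|\le c$ implies $\sum_j\min(w_j,2/K)^2\le(1-c)/K$.*

*Proof.* Split the clauses into $K$ equal groups. Let $G_g$ be the set of assignments to the variables of group $g$ that satisfy all its clauses. Let $[m]$ be the disjoint union of these sets.

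With probability $1/2$, output a uniformly random block. Otherwise, choose one of the $3M$ literal occurrences $o$ uniformly, and then a uniform occurrence $o'$ of the same variable. Write $g(o)$ for the group of $o$. Output the set $S_{oo'}$ consisting of the elements of $G_{g(o)}$ that set this variable to $1$ and the elements of $G_{g(o')}$ that set it to $0$.

Property 1 is immediate. Since $o'$ is also uniform, each $j$ lies in $S$ with probability $1/K$, which gives property 2. For property 3, put weight $1/K$ on each restriction of a satisfying assignment. In particular, an empty test certifies unsatisfiability.

For property 4, let $\rho_g=Kw(G_g)$, and let $P_g$ be $w$ conditioned on $G_g$ (arbitrary if $\rho_g=0$). Let $z_o$ be the probability under $P_{g(o)}$ that the variable of $o$ equals $1$. Then

$$
Kw(S_{oo'})=\rho_{g(o)}z_o+\rho_{g(o')}(1-z_{o'}).
$$

The hypothesis gives $\mathbb E|\rho_g-1|\le2c$ and $\mathbb E|Kw(S_{oo'})-1|\le2c$. Hence $\mathbb E|z_o-z_{o'}|\le6c$.

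Let $\bar z_o$ be the average of $z_{o'}$ over occurrences of the same variable, so that $\mathbb E|z_o-\bar z_o|\le6c$. Rounding $\bar z_o$ to a nearest bit $x_o$ defines a global assignment, and

$$
|z_o-x_o|\le2|z_o-\bar z_o|+\min(z_o,1-z_o)\le2|z_o-\bar z_o|+1-\|P_{g(o)}\|^2 .
$$

The last step holds because $\min(z_o,1-z_o)\le2z_o(1-z_o)$, which is the probability that two independent draws from $P_{g(o)}$ disagree on the variable.

If the global assignment violates a clause, every element of that clause's block disagrees with it somewhere in the clause. The three values $|z_o-x_o|$ then sum to at least one. Thus $\mathbb E|z_o-x_o|\ge\varepsilon_0/3$, and so $\mathbb E\|P_g\|^2\le1-\varepsilon_0/3+12c$.

Finally, $u\mapsto\min(u,2)^2$ is $4$-Lipschitz on $[0,\infty)$. Therefore

$$
K\sum_j\min(w_j,2/K)^2=\mathbb E_g\sum_{j\in G_g}\min(\rho_gP_g(j),2)^2\le\mathbb E\|P_g\|^2+8c\le1-c.\qquad∎
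$$

**Lemma D.2 (Least squares).** *From the tests, one can build in polynomial time a quadratic instance with condition numbers $\kappa,\kappa_{\rm V}$ and a number $F_0\ge1/(2K)$. In the YES case $F^*\le F_0$, and in the NO case $F^*\ge\big(1+\frac{c^2\Gamma}{25K}\big)F_0$.*

*Proof.* Let $\zeta=\lfloor\sqrt\kappa\rfloor$, and define

$$
\begin{pmatrix}\alpha&\beta\\ \beta&\alpha'\end{pmatrix}=\mathrm{Id}+\frac{\kappa-1}{1+\zeta^2}\begin{pmatrix}1&\zeta\\ \zeta&\zeta^2\end{pmatrix}.
$$

This matrix has eigenvalues $1$ and $\kappa$. Put $\omega=\beta^2/(\alpha\alpha')\in(0,1)$ and $r=\beta/\alpha$. Since $\zeta/\sqrt\kappa\in[\frac12,1]$,

$$
r=\frac{(\kappa-1)\zeta}{\kappa+\zeta^2}\ge\frac{2(\kappa-1)}{5\sqrt\kappa},\qquad\text{so}\qquad\gamma:=\frac{\kappa_{\rm V}r^2}K\ge\frac{4\Gamma}{25K}.
$$

Set $\tau_1=1/(1-\omega/K)\in[1,2]$ and $\tau_0=\tau_1+2/\gamma$. The model is $\theta=(x,y,z)$, with $x\in\mathbb R$, $y\in\mathbb R^m$ and one coordinate $z_S$ per listed test. For a number $\Lambda$ chosen below, let

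$$
\ell_j=\frac\alpha2x^2-\beta xy_j+\frac{\alpha'}2\|y-e_j\|^2+\frac12\sum_S\big(z_S-\Lambda(K\mathbf 1_{j\in S}-1)\big)^2,
$$

$$
\mathcal L_{\rm V}=\frac{\kappa_{\rm V}}2\Big(x-\frac{r\tau_0}K\Big)^2+\frac12\|y\|^2+\frac12\|z\|^2 .
$$

The Hessian of each $\ell_j$ has eigenvalues in $\{1,\alpha',\kappa\}\subset[1,\kappa]$. The stationarity equations for the mixture $w$ are

$$
x=r\langle w,y\rangle,\qquad y=(1+\beta x/\alpha')\,w,\qquad z_S=\Lambda(Kw(S)-1).
$$

With $\tau=K\|w\|^2/(1-\omega\|w\|^2)$, their solution has $x=r\tau/K$ and $K\|y\|^2=\tau+\omega\tau^2/K$. Hence

$$
2KF(w)=\Phi(\tau)+K\Lambda^2\sum_S(Kw(S)-1)^2,\qquad\Phi(\tau)=\gamma(\tau_0-\tau)^2+\tau+\frac{\omega\tau^2}K .
$$

Define $F_0=\Phi(\tau_1)/(2K)$, and note that $1\le\Phi(\tau_1)\le4(1+\gamma)/\gamma$. In the YES case, $w^\circ$ has $\tau=\tau_1$, so $F(w^\circ)=F_0$.

Let $\Lambda$ be the least positive integer with $K\Lambda^2c^2\ge\Phi(\tau_1)+c^2(1+\gamma)$. We claim that in the NO case, every $w$ satisfies

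$$
2KF(w)\ge\Phi(\tau_1)+c^2(1+\gamma). \tag{8}
$$

If some test has $|Kw(S)-1|>c$, this follows from the choice of $\Lambda$. Otherwise, the block tests give $w_j\le2/K$ for all $j$, and Lemma D.1 gives $\|w\|^2\le(1-c)/K$. Then $D:=\tau_1-\tau\ge c\tau_1\ge c$, and

$$
\Phi(\tau)-\Phi(\tau_1)=\gamma D^2+3D-\frac{\omega(\tau+\tau_1)}KD\ge\gamma D^2+D\ge c^2(1+\gamma).
$$

This proves (8). Dividing by $\Phi(\tau_1)$ gives $F(w)/F_0\ge1+c^2\gamma/4\ge1+c^2\Gamma/(25K)$. ∎

**Lemma D.3 (Cross-entropy).** *Let $K\ge500\kappa/c^2$ and $\Gamma=(\kappa-1)^2/\kappa$. From the tests, one can build in polynomial time an instance of (3) with $\max_z\kappa_z\le\kappa$ and a number $F_0$. In the YES case $F^*\le F_0$, and in the NO case $F^*\ge F_0+\frac{c^3\Gamma}{576K}$.*

*Proof.* **Construction.** Choose $r=2^{-k}\in(\frac1{4\kappa},\frac1{2\kappa}]$. Let $B\in\{0,1\}^m$ have 4-wise independent coordinates of mean $r$. A sample space of size $O((m+\kappa)^4)$ suffices: evaluate a random polynomial of degree at most three at $m$ distinct points of a binary field, and test whether the first $k$ bits vanish.

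Let $\lambda=c^2/8$. Labels are binary, and every validation label is $1$. There are two kinds of inputs.

- With total weight $1-\lambda$, the input is a random test $S$. Set $h_j=1$ and $q_j=\mathbf 1_{j\in S}$.
- With total weight $\lambda$, the input is a random $B$. Set $h_j=1+(\kappa-1)B_j$ and $q_j=1/h_j$.

Take $p_j(z)\propto\nu_zh_j(z)$. The normalizing constant is the same for all $j$, so $\kappa_z\le\kappa$. By (3),

$$
F(w)=(1-\lambda)\big(\log K+\Pi(w)\big)+\lambda R(w),
$$

where $\Pi(w)=-\mathbb E\log(Kw(S))\ge0$ and $R(w)=\mathbb E\log(1+(\kappa-1)\langle w,B\rangle)\ge0$.

**A second-order estimate.** Put $\bar h=1+(\kappa-1)r\le3/2$, $\beta=(\kappa-1)/\bar h$ and $\gamma=\beta^2r(1-r)/K$. Then $\Gamma/(18K)\le\gamma\le\kappa/K$.

Consider any $w'\ge0$ with $\sum_jw'_j\le1$, $\max_jw'_j\le2/K$ and $\|w'\|^2\le1/K$. Let $U=\beta\sum_jw'_j(B_j-r)$. We have $U\ge-1/2$, and 4-wise independence gives

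$$
\mathbb EU=0,\qquad\mathbb EU^2=\gamma K\|w'\|^2\le\gamma,\qquad\mathbb EU^4\le3\gamma^2+\frac{4\beta^2\gamma}{K^2}\le\frac{7\kappa\gamma}K .
$$

Thus $\mathbb E|U|^3\le\sqrt{\mathbb EU^2\,\mathbb EU^4}\le c\gamma/8$. Since $|\log(1+u)-u+u^2/2|\le|u|^3$ for $u\ge-1/2$,

$$
\Big|\mathbb E\log(1+U)+\tfrac12\gamma K\|w'\|^2\Big|\le\frac{c\gamma}8. \tag{9}
$$

Define $R_0=\log\bar h-\gamma/2+c\gamma/8\le1$ and $F_0=(1-\lambda)\log K+\lambda R_0$.

**YES case.** We have $\Pi(w^\circ)=0$, and (9) with $w'=w^\circ$ gives $R(w^\circ)\le R_0$. Hence $F^*\le F_0$.

**NO case.** Fix $w$. If $\Pi(w)>c^2/2$, then $F(w)-F_0\ge c^2/4-\lambda=\lambda\ge\lambda c\gamma/4$.

Suppose instead that $\Pi(w)\le c^2/2$. By property 2, $Kw(S)$ is a probability density with respect to the test distribution. Pinsker's inequality therefore gives $\mathbb E|Kw(S)-1|\le\sqrt{2\Pi(w)}\le c$. By property 4, the vector $w'_j=\min(w_j,2/K)$ has $\|w'\|^2\le(1-c)/K$.

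We next bound the removed mass $b=1-\sum_jw'_j$. The function $\psi(u)=u-1-\log u$ satisfies $\psi(u)\ge\frac12(u-2)_+$, and $\Pi(w)=\mathbb E\,\psi(Kw(S))$. Property 1 gives

$$
b\le\mathbb E_g\big(Kw(G_g)-2\big)_+\le4\Pi(w).
$$

Now $1+(\kappa-1)\langle w',B\rangle=\bar h(1+U)-(\kappa-1)rb$, and the logarithm is increasing and $1$-Lipschitz on $[1,\infty)$. Together with (9), this gives

$$
R(w)\ge\log\bar h+\mathbb E\log(1+U)-b\ge R_0+\frac{c\gamma}4-4\Pi(w).
$$

Hence $F(w)-F_0\ge(1-5\lambda)\Pi(w)+\lambda c\gamma/4\ge\lambda c\gamma/4$.

In both cases the gap is at least $c^3\gamma/32\ge c^3\Gamma/(576K)$. ∎

## E Solving the Convex Program

The feasible set of (2) is an explicit rational polytope of size polynomial in $I$ and $\binom{n+T}T$. We use the following standard consequence of the ellipsoid method [23]. Suppose a convex function is $G$-Lipschitz on such a polytope, and its values and subgradients can be computed efficiently to any precision. Then a feasible $\xi$-minimizer can be found in time polynomial in the size of the polytope and $\log(G/\xi)$.

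For quadratic $\mathcal L_{\rm V}$, the gradient of $\pi\mathcal L_{\rm V}(u/\pi)$ depends only on $u/\pi$, which is bounded by (C3). So $\log G$ is polynomially bounded.

For (3), let $x^{\rm u}$ be the feasible product point built as in Lemma B.1 from the uniform mixture $w^{\rm u}$. All its coordinates are positive and have polynomial bit length. Replace the polytope $\mathcal P$ by $(1-\zeta)\mathcal P+\zeta x^{\rm u}$, where $\zeta$ is the largest power of two below $\min(1,\xi)/(2+2F(w^{\rm u}))$. The objective is convex and nonnegative, so this raises the minimum by at most $\xi/2$. On the new polytope, $\log G$ is polynomial in the size and $\log(1/\xi)$, and we minimize there to accuracy $\xi/2$.
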